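\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\eps}{\varepsilon}

\title{Identifying the Overnight Volatility Curve in\\ Factor Overnight GARCH-It\^o Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor overnight GARCH-It\^o model assigns an instantaneous volatility matrix to every moment of the night, although no price is recorded then. This paper asks whether the curve used for that purpose has observable content beyond the overnight covariance matrix. We replace the model's quadratic curve by an unknown function $A(s)$. For a nonsingular feedback matrix $\beta$, the conditional law of the close-to-open return determines exactly three things: $\beta$ up to sign, the covariance matrix, and the whole curve $\beta A(s)+A(s)\beta$. Hence $A$ itself is identified unless two eigenvalues of $\beta$ sum to zero. Smoothness is needed only near the closing time, and not at all when $\beta$ is indefinite. We construct a uniformly consistent estimator. Over H\"older classes of order $\alpha$, no estimator based on $n$ nights converges faster than $(\log n)^{-\alpha}$. For indefinite $\beta$, ours attains $(\log n)^{-\alpha/2}$ on an explicit part of the night.
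\end{abstract}

\noindent\textbf{Keywords:} Bougerol's identity, diurnal pattern, inverse problem, nonparametric identification, overnight risk

\noindent\textbf{JEL classification:} C14, C32, C58

\section{Introduction}

How volatility varies with the time of day is a central topic in high-frequency econometrics. For trading hours, the pattern is estimated from intraday returns \citep{AB97,CHP18}. For the hours in which the market is closed, two approaches are in use. One brings in prices of instruments that trade overnight \citep{M02,T07}. The other treats the night as a single observation and models the variance or the distribution of the close-to-open return \citep{HL05,BCB14,LW20,CHT26}. As far as we know, neither attempts to learn from that return how volatility is spread over the night. With deterministic volatility this is impossible, since the return is Gaussian and reveals one integral of the curve.

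GARCH-It\^o models connect a discrete-time GARCH recursion to a diffusion by interpolating it in continuous time \citep{KW16,KF19}. \citet{KSW23} extended the construction to the night, and \citet{KOSW24} introduced the factor overnight GARCH-It\^o (FOGI) model for large volatility matrices. In the FOGI model, the overnight factor volatility is a quadratic curve in time plus a feedback term in the factor return accumulated since the close. The estimation theory of these papers rests on conditional expected integrated volatilities, which involve the overnight curve only through its end point and one weighted integral. The quadratic shape therefore looks like a convention, which infinitely many other curves could replace without any observable consequence.

In this paper, we show that the opposite is true, and we describe exactly what close-to-open returns reveal. Let $A$ be an unknown overnight curve and $\beta$ the nonsingular feedback matrix. The law of the return, given the closing volatility, determines $\beta A(s)+A(s)\beta$ at almost every time $s$ of the night. Of the rest of $A$ it determines only what enters the covariance matrix. For generic $\beta$, the quadratic interpolation is thus a restriction that can be tested against nonparametric alternatives. When $\beta$ has eigenvalues of both signs, one closing volatility suffices, and certain ratios of co-moments equal the Laplace transform of the curve up to an exponentially small error. We then give a consistent estimator, with logarithmic upper and lower bounds on the rate of convergence.

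The reason is that an early shock is amplified by the feedback for longer than a late one, so that high moments weight the times of the night exponentially. This lets us show that two curves which generate the same returns, and agree just after the close, agree all night. The exponential approximation breaks down at the closing time itself, which is the main difficulty. We overcome it by extrapolating in the closing volatility to curves that are not positive semidefinite. The tail of the resulting signed variance reveals the first time at which such a curve turns positive.

Several tools come from earlier work. With one factor and a constant curve, the overnight return is a Pearson diffusion \citep{FS08} whose law is given by the identity of \citet{B83}. Our mixture representation is the argument of \citet{ADY97} in matrix form. Reading a coefficient from exponentially small terms of an asymptotic expansion is modeled on the inverse spectral theory of \citet{S99}, and we use the bounded moment theorem of \citet{M59}. The lower bound borrows the idea of exponentially accurate averaging \citep{N84}. Analytically, our problem is to recover a coefficient of a parabolic equation from final data, as in \citet{T20}. The unknown there is a function of the observed space variable, whereas ours is a function of time.

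Section \ref{sec-model} presents the model with a general overnight curve. Section \ref{sec-id} states the identification theorems, and Section \ref{sec-est} treats estimation. Section \ref{sec-con} concludes. All proofs are in the Appendix.

\section{FOGI models with a general overnight curve}\label{sec-model}

We begin with notation. Let $\Sy$ be the space of symmetric $r$-by-$r$ matrices, with the positive semidefinite order $\succeq$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $x_+=\max(x,0)$, and $\|Y\|_k=(\E|Y|^k)^{1/k}$. The letter $K$ stands for a positive constant that may differ from line to line.

Consider one night of the FOGI model \citep[Definition 2.1]{KOSW24}. Let $t_0$ be the closing time, $1-\tau$ the length of the night, $\mathbf f$ the driftless $r$-dimensional factor process, and $C$ its instantaneous volatility matrix at $t_0$. Put
\[
R(s)=(1-\tau)^{-1/2}\{\mathbf f(t_0+(1-\tau)s)-\mathbf f(t_0)\},\qquad 0\le s\le1 .
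\]
Given the past, $R(\cdot)$ is a continuous local martingale with
\begin{equation}\label{model}
R(0)=0,\qquad d\langle R\rangle_s=\{A(s)+\beta R(s)R(s)^\top\beta\}\,ds,
\end{equation}
where $\beta=\beta_L\in\Sy$ and $A(s)$ is the quadratic curve
\begin{equation}\label{quad}
A(s,C)=C-s(\omega_{L2}+C)+s^2\gamma_L(\omega_{L1}+C)\gamma_L,\qquad \omega_{L1},\omega_{L2}\succ0 .
\end{equation}
Only the close-to-open return $R=R(1)$ is recorded. We keep \eqref{model} and let the curve be unknown.

\begin{definition}\label{def}
Fix a closed cube $\cC\subset\Sy$ of positive definite matrices with nonempty interior.
\begin{enumerate}
\item[(a)] A \emph{profile} is a bounded measurable map $A:[0,1]\to\Sy$ such that $A(s)\succeq0$ for all $s$ and, for some $K$, $A(s)\succeq I/K$ for $s\le1/K$. The law of $R$ under \eqref{model} is denoted by $P_{A,\beta}$.
\item[(b)] An \emph{interpolation} is a map $A(s,C)=\Omega(s)+\Phi_s(C)$, with $\Phi_s:\Sy\to\Sy$ linear, such that $A(\cdot,C)$ is a profile with $A(0,C)=C$ for each $C\in\cC$, and $\Omega$ and $\Phi$ are Lipschitz near $s=0$.
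\item[(c)] An interpolation is \emph{regular} if $\Omega$ and $\Phi$ are continuously differentiable near $s=0$ and $\dot\Omega(0)$ is positive or negative definite.
\end{enumerate}
\end{definition}

The FOGI interpolation \eqref{quad} is regular, because $\dot\Omega(0)=-\omega_{L2}$. Away from the closing time, an interpolation may be arbitrarily irregular. For example, it may jump when a foreign market opens.

Let $b_1,\dots,b_r$ be the eigenvalues of $\beta$. Coordinates always refer to a corresponding orthonormal eigenbasis $e_1,\dots,e_r$. Let $W$ be a scalar Brownian motion and put $X_s=W_1-W_s$.

\begin{thm}\label{thm-mix}
For every profile, $P_{A,\beta}$ is the law of a vector which, given $W$, is $N(0,V)$, where
\begin{equation}\label{V}
V_{ij}=\int_0^1A_{ij}(s)\exp\left\{(b_i+b_j)X_s-\tfrac12(b_i^2+b_j^2)(1-s)\right\}ds .
\end{equation}
In particular, $\E[R_iR_j]=\int_0^1A_{ij}(s)e^{b_ib_j(1-s)}ds$.
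\end{thm}

For the curve \eqref{quad}, the last integral is the conditional overnight volatility in Theorem 2.1(b) of \citet{KOSW24}.

\begin{remark}
In the FOGI model, the closing volatility does range over a cube when the daytime matrices $\beta_H$ and $\nu$ are nonsingular. Write $\mathcal B(M)=\beta_HM\beta_H$. Given the opening volatility, $C$ is a constant plus $\mathcal B\int_0^1(1-s)e^{(1-s)\mathcal B}(\nu Z_sZ_s^\top\nu)\,ds$, where $Z$ is a standard Brownian motion. Paths of $Z$ made of $r$ short bumps near $s=1/2$ show that the support of $C$ contains a translate of $\{\mathcal Be^{\mathcal B/2}(M):M\succeq0\}$.
\end{remark}

\section{Identification}\label{sec-id}

\subsection{Varying closing volatility}

The first theorem characterizes observational equivalence.

\begin{thm}\label{thm-main}
Let $A$ be a regular interpolation and $\det\beta\ne0$. Let $\tA$ be any interpolation and $\widetilde\beta\in\Sy$. Then $P_{A(\cdot,C),\beta}=P_{\tA(\cdot,C),\widetilde\beta}$ for all $C\in\cC$ if and only if $\widetilde\beta=\pm\beta$ and, for each $C\in\cC$, the two laws have the same covariance matrix and
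\begin{equation}\label{lyap}
\beta A(s,C)+A(s,C)\beta=\beta\tA(s,C)+\tA(s,C)\beta\quad\text{for almost every }s\in[0,1].
\end{equation}
In particular, if $b_i+b_j\ne0$ for all $i,j$, equality of the laws forces $\tA=A$ almost everywhere.
\end{thm}

\begin{remark}
The condition $\det\beta\neq0$ is already imposed by \citet{KOSW24}, so Theorem \ref{thm-main} applies to their model as it stands. Both the intercept curve $\Omega$ and the response $\Phi$ to the closing volatility are identified nonparametrically. The exception is genuine. If $\beta=\mathrm{diag}(b,-b)$, both variance curves are identified, but only one weighted integral of the covariance curve is.
\end{remark}

\begin{remark}
The form of the feedback matters. If $R(s)R(s)^\top$ in \eqref{model} is replaced by $\langle R\rangle_s$, as in the daytime equation of the FOGI model, the covariance matrix of $R$ is unchanged. But $R$ becomes Gaussian, and nothing else is identified.
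\end{remark}

\subsection{A single closing volatility}

When $\beta$ is indefinite, a path of $W$ that amplifies one factor damps another. An extreme return in the first therefore makes the second forget the early part of the night. The next theorem makes this quantitative.

\begin{thm}\label{thm-lap}
Let $A$ be a profile and let $\beta$ be nonsingular and indefinite. Take $j,l$, possibly equal, with $|b_j|\ge|b_l|$ and $b_j+b_l\neq0$. Choose $i$ with $b_ib_j<0$, taking $i=l$ if $b_lb_j<0$. Put
\[
\mu=2|b_i(b_j+b_l)|,\qquad \vartheta=\min\{1,|b_i/b_j|\}.
\]
Then, as $k\to\infty$,
\begin{equation}\label{lap}
\cM_k:=\frac{\E[R_i^{2k}R_jR_l]}{(1+2k\mathbf 1_{\{i=l\}})\,\E R_i^{2k}}
=\int_0^1A_{jl}(s)\,e^{(b_jb_l-k\mu)(1-s)}ds+O\big(e^{-k\mu\vartheta+o(k)}\big).
\end{equation}
For fixed $K$, this is uniform over profiles with $|A|\le K$ and $A\succeq I/K$ on $[0,1/K]$.
\end{thm}

\begin{thm}\label{thm-one}
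Let $A$ and $\tA$ be profiles, and let $b_i+b_j\ne0$ for all $i,j$. Suppose that $P_{A,\beta}$ and $P_{\tA,\widetilde\beta}$ have the same moments. Then $\widetilde\beta=\pm\beta$. Moreover, $\tA=A$ almost everywhere under either of the following conditions:
\begin{enumerate}
\item[(a)] $\beta$ is indefinite;
\item[(b)] on some interval $[0,\ell]$, $\ell>0$, each entry of $\tA-A$ is nonnegative throughout or nonpositive throughout.
\end{enumerate}
\end{thm}

\begin{remark}
Part (a) requires no smoothness anywhere. Condition (b) holds if both profiles are analytic at $s=0$. It also holds if they agree on $[0,\ell]$, so knowing the curve during an arbitrarily short after-hours session is enough to identify it for the whole night.
\end{remark}

\section{Estimation procedure}\label{sec-est}

\subsection{A sampling set-up}

Let $C^{(d)}$ and $R^{(d)}$ be the closing volatility and the return of night $d=1,\dots,n$. Since the factors are latent, we work with proxies $\widehat C^{(d)}$ and $\widehat R^{(d)}$ and a preliminary estimator $\widehat\beta$. Natural candidates are a spot volatility estimator at the close \citep{BHMR19} and the projected overnight returns of \citet{KOSW24}. The next opening volatility equals $A(1,C^{(d)})+\beta R^{(d)}R^{(d)\top}\beta$, which provides a regression for $\beta$.

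Fix $\alpha\ge1$ and $K_0>0$. Let $\|\cdot\|_{C^\alpha}$ be the H\"older norm, with the Lipschitz convention when $\alpha$ is an integer. Let $\cA$ be the class of interpolations such that
\begin{equation}\label{class}
\|A(\cdot,C)\|_{C^\alpha[0,1]}\le K_0\quad\text{and}\quad A(s,C)\succeq I/K_0\qquad\text{for all }s\in[0,1],\ C\in\cC .
\end{equation}
This class is compact in the supremum norm.

\subsection{Minimum distance estimation}

For a finite signed measure $P$ on $\RR^r$, define
\[
\|P\|_*^2=\int\Big|\int e^{\mathrm i\theta^\top x}P(dx)\Big|^2(1+|\theta|^2)^{-r-1}d\theta .
\]
Divide $\cC$ into cubes $Q$ with side $h_n$ and centers $C_Q$. Let $\widehat P_Q$ be the empirical law of the returns $\widehat R^{(d)}$ for which $\widehat C^{(d)}\in Q$. The estimator is
\[
\widehat A\in\arg\min_{A'\in\cA}D_n(A'),\qquad D_n(A')=\max_Q\big\|\widehat P_Q-P_{A'(\cdot,C_Q),\widehat\beta}\big\|_* .
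\]

\begin{assumption}\label{ass}
~
\begin{enumerate}
\item[(a)] $A\in\cA$; $b_i+b_j\ne0$ for all $i,j$; and $A$ is regular or $\beta$ is indefinite.
\item[(b)] There is a filtration $(\mathcal F_d)$ such that $C^{(d)}$, $\widehat C^{(d)}$ and $R^{(d-1)}$ are $\mathcal F_d$-measurable, and $R^{(d)}$ has law $P_{A(\cdot,C^{(d)}),\beta}$ given $\mathcal F_d$.
\item[(c)] $h_n\to0$. With probability tending to one, each $Q$ contains at least $n^{3/4}$ of the $\widehat C^{(d)}$, $|\widehat\beta-\beta|\le h_n$, and $|\widehat C^{(d)}-C^{(d)}|+|\widehat R^{(d)}-R^{(d)}|\le h_n$ whenever $\widehat C^{(d)}\in\cC$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{ass}(c) is a high-level condition. It asks that the closing volatility visit every part of $\cC$ and that the proxies be accurate. We do not verify it for particular proxies.
\end{remark}

\begin{thm}\label{thm-est}
Under Assumption \ref{ass}, $\sup_{s\in[0,1],\,C\in\cC}|\widehat A(s,C)-A(s,C)|=o_p(1)$. Suppose in addition that $\beta$ is indefinite and $h_n=O(n^{-\kappa})$ for some $\kappa>0$. Then, for $j,l,\vartheta$ as in Theorem \ref{thm-lap} and every compact $J\subset(1-\vartheta,1)$,
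\[
\sup_{s\in J,\,C\in\cC}|\widehat A_{jl}(s,C)-A_{jl}(s,C)|=O_p\big((\log n)^{-\alpha/2}\big).
\]
\end{thm}

\begin{remark}
The rate covers all entries in the interior of the last fraction $\min_i|b_i|/\max_i|b_i|$ of the night. It covers $A_{jj}$ in the interior of the whole night if some eigenvalue of the opposite sign has modulus at least $|b_j|$.
\end{remark}

\begin{remark}
The criterion also gives a specification test. Take a compact family of curves \eqref{quad} inside $\cA$, and reject when the minimum of $D_n$ over this family exceeds $(h_n+n^{-1/4})^{1/2}$. By \eqref{Dn} below, the rejection probability tends to zero under the null. By Theorem \ref{thm-main} and compactness, it tends to one for every other $A\in\cA$, regular or not.
\end{remark}

\subsection{A lower bound}

A logarithmic rate cannot be avoided, whatever the value of $\beta$.

\begin{thm}\label{thm-low}
Let $\beta\in\Sy$ be known, and let $A^0$ be a curve \eqref{quad} that satisfies \eqref{class} with strict inequalities. Suppose that $n$ pairs $(C^{(d)},R^{(d)})$ are observed exactly, where each $C^{(d)}\in\cC$ is drawn, given the past, by a rule that does not depend on $A$. For any $j,l$ and any interval $J\subset(0,1)$ of positive length, there is $c>0$ such that
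\[
\liminf_{n\to\infty}\ \inf_{\widehat A}\ \sup_A\ \Pr\Big\{\sup_{s\in J,\,C\in\cC}|\widehat A_{jl}(s,C)-A_{jl}(s,C)|\ge c(\log n)^{-\alpha}\Big\}\ge\frac12 .
\]
The infimum is over all estimators, and the supremum is over regular $A\in\cA$ with $A(1,\cdot)=A^0(1,\cdot)$.
\end{thm}

\begin{remark}
The curves in Theorem \ref{thm-low} share their end point. The next opening volatility is therefore the same function of $(C^{(d)},R^{(d)})$ under all of them, and observing it does not help. Like the estimator, the bound concerns nights whose closing volatility lies in $\cC$.
\end{remark}

\section{Conclusion}\label{sec-con}

Feedback from the squared overnight return records the timing of overnight risk in the distribution of the close-to-open return. In the FOGI model, the overnight interpolation is consequently identified, apart from the component that anticommutes with the feedback matrix. It can be estimated and tested without any overnight price, although only slowly.

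Three questions remain open. The exponents $\alpha/2$ and $\alpha$ in Theorems \ref{thm-est} and \ref{thm-low} do not match. For definite $\beta$, we prove consistency but no rate. Also for definite $\beta$, we do not know whether a single conditional law separates profiles whose difference changes sign infinitely often near the close.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm-mix}}

A continuous local martingale with quadratic variation $\int GG^\top ds$ is the integral of $G$ against a Brownian motion on an extended probability space \citep[Theorem II.7.1$'$]{IW89}. Taking $G=(A^{1/2},\beta R)$ gives
\[
dR(s)=A(s)^{1/2}dB_s+\beta R(s)\,dW_s,
\]
where $B$ is an $r$-dimensional Brownian motion independent of $W$. This linear equation has a unique solution, and
\begin{equation}\label{sol}
R=\int_0^1e^{\beta X_s-\beta^2(1-s)/2}A(s)^{1/2}dB_s .
\end{equation}
Conditioning on $W$ proves the theorem. \qed

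\subsection{Preliminary lemmas}

The law $P_{A,\beta}$ does not change when $\beta$ is replaced by $-\beta$. We repeatedly use the Cameron--Martin formula: if $\xi$ is centered and jointly Gaussian with $X$, and $g(s)=\mathrm{Cov}(X_s,\xi)$, then
\begin{equation}\label{CM}
\E\big[G(X)e^{\xi-\mathrm{Var}(\xi)/2}\big]=\E\,G(X+g)
\end{equation}
for every nonnegative functional $G$. Fix $\sigma\ne0$ and $c\in\RR$. For a bounded function $f$ and a scalar profile $a$, define
\[
F(f)=\int_0^1f(s)e^{\sigma X_s}ds,\qquad m_k(a)=\E F(a)^k,\qquad H_k(s)=\frac{\E[F(a)^ke^{cX_s-c^2(1-s)/2}]}{m_k(a)} .
\]
A family of scalar profiles is called \emph{bounded} if, for a single $K$, its members satisfy $a\le K$ on $[0,1]$ and $a\ge1/K$ on $[0,1/K]$.

\begin{lemma}\label{lem-ker}
The following hold uniformly over bounded families.
\begin{enumerate}
\item[(a)] $m_{k-1}(a)/m_k(a)=e^{-k\sigma^2+o(k)}$.
\item[(b)] $0<H_k(s)\le e^{k(\sigma c)_+(1-s)}$, and $H_k$ is nondecreasing if $\sigma c<0$.
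\item[(c)] For each $\ell>0$, uniformly in $s\in[\ell,1]$,
\[
H_k(s)=e^{k\sigma c(1-s)}\{1+O(e^{-k\sigma^2s+o(k)})\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Minkowski's inequality gives $m_k\le K^ke^{k^2\sigma^2/2}$. For large $k$, Jensen's inequality gives $F(a)\ge(Kk)^{-1}e^{\sigma\bar X}$, where $\bar X=k\int_0^{1/k}X_sds$ is Gaussian with variance at least $1-1/k$. Hence $\log m_k=k^2\sigma^2/2+O(k\log k)$. Since $\log m_k$ is convex in $k$, the increment $\log m_k-\log m_{k-1}$ lies between the slopes of the chords over $[(1-\eps)k,k]$ and $[k,(1+\eps)k]$. Letting $\eps\to0$ proves (a).

By \eqref{CM} with $\xi=cX_s$,
\[
H_k(s)=\frac{m_k\big(a(\cdot)\,e^{\sigma c(1-\max(s,\cdot))}\big)}{m_k(a)}=e^{k\sigma c(1-s)}\frac{m_k(a^s)}{m_k(a)},\qquad a^s(u)=a(u)e^{-\sigma c(u-s)_+}.
\]
The first expression proves (b). The profiles $a_v=a+v(a^s-a)$, $s,v\in[0,1]$, form a bounded family, and $a^s=a$ on $[0,s]$. Using (b) with $c=\sigma$, and then (a), we obtain
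\[
|\partial_v\log m_k(a_v)|\le\frac{Kk}{m_k(a_v)}\int_s^1\E[F(a_v)^{k-1}e^{\sigma X_u}]\,du
\le Kke^{k\sigma^2(1-s)}\frac{m_{k-1}(a_v)}{m_k(a_v)}=e^{-k\sigma^2s+o(k)} .
\]
Integrating over $v$ proves (c).
\end{proof}

The next lemma is the bounded moment theorem \citep{M59}. We include its classical proof.

\begin{lemma}\label{lem-mik}
Let $g$ be bounded and $\mu,t>0$. If $|\int_0^1g(u)e^{-k\mu u}du|\le e^{-k\mu t+o(k)}$ along the integers, then $g=0$ almost everywhere on $[0,\min(t,1)]$.
\end{lemma}

\begin{proof}
For $0<x<\min(t,1)$,
\begin{align*}
\int_0^xg(u)\,du&=\lim_{k\to\infty}\int_0^1g(u)\{1-\exp(-e^{k\mu(x-u)})\}\,du\\
&=\lim_{k\to\infty}\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}e^{jk\mu x}\int_0^1g(u)e^{-jk\mu u}du=0 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem-uni}
Let $\bar H_k$ be an average of the kernels $H_k$ over a bounded family, with weights that may depend on $k$. Let $f$ be bounded, with $\int_0^1f\bar H_k\,ds=0$ for all $k\geq1$. Then $f=0$ almost everywhere if $\sigma c<0$, or if $\sigma c>0$ and $f$ does not change sign on some $[0,\ell]$, $\ell>0$.
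\end{lemma}

\begin{proof}
Parts (b) and (c) of Lemma \ref{lem-ker} hold for $\bar H_k$. Put $\mu=|\sigma c|$.

Let $\sigma c>0$ and, say, $f\ge0$ on $[0,\ell]$. If $\int_u^vf>0$ for some $0<u<v<\ell$, then
\[
\int_0^1f\bar H_k\,ds\ge K^{-1}e^{k\mu(1-v)}-Ke^{k\mu(1-\ell)}>0
\]
for large $k$. Hence $f=0$ almost everywhere on $[0,\ell]$. Lemma \ref{lem-ker}(c) now gives $|\int_0^1fe^{-k\mu s}ds|\le e^{-k(\mu+\sigma^2)\ell+o(k)}$. By Lemma \ref{lem-mik}, $f$ vanishes on $[0,1]\cap[0,(1+\sigma^2/\mu)\ell]$. Finitely many repetitions cover $[0,1]$.

Let $\sigma c<0$, and suppose that the essential support of $f$ has right end point $t>0$. On $[0,t/2]$, both $\bar H_k(s)$ and $e^{-k\mu(1-s)}$ are $O(e^{-k\mu(1-t/2)})$, by monotonicity. On $[t/2,t]$, they differ by at most $e^{-k\mu(1-t)-k\sigma^2t/2+o(k)}$. Thus $\int_0^1fe^{-k\mu(1-s)}ds=O(e^{-k\mu(1-t+\eps)})$ for some $\eps\in(0,t)$. By Lemma \ref{lem-mik}, $f$ vanishes on $[t-\eps,1]$, a contradiction.
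\end{proof}

\begin{lemma}\label{lem-beta}
Let $A,\tA$ be profiles and $\det\beta\ne0$. If $P_{A,\beta}$ and $P_{\tA,\widetilde\beta}$ have the same moments, then $\widetilde\beta=\pm\beta$.
\end{lemma}

\begin{proof}
For nonzero $\theta,\eta\in\RR^r$, put
\[
\Lambda(\theta,\eta)=\limsup_{k\to\infty}(2k^2)^{-1}\log\E[(\theta^\top R)^{2k}(\eta^\top R)^{2k}].
\]
A centered Gaussian pair satisfies $\E Y_1^{2k}\,\E Y_2^{2k}\le\E[Y_1^{2k}Y_2^{2k}]\le(\E Y_1^{4k}\,\E Y_2^{4k})^{1/2}$. The first inequality holds because every term of Wick's formula contains an even power of the covariance. We may therefore replace the moment in $\Lambda$ by $\E[(\theta^\top V\theta)^k(\eta^\top V\eta)^k]$. By \eqref{sol},
\[
K^{-1}\sum_i\theta_i^2\int_0^{1/K}e^{2b_iX_s}ds\le\theta^\top V\theta\le K\sum_i\theta_i^2\int_0^1e^{2b_iX_s}ds .
\]
Apply Jensen's inequality to both bounds, on the left as in Lemma \ref{lem-ker}. Since $\mathrm{Var}(b_iX_s+b_jX_u)\le\max\{(b_i+b_j)^2,b_i^2,b_j^2\}$, we get
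\[
\max_{\theta_i\eta_j\ne0}(b_i+b_j)^2\le\Lambda(\theta,\eta)\le\max_{\theta_i\eta_j\ne0}\max\{(b_i+b_j)^2,b_i^2,b_j^2\}.
\]
The same bounds hold for $\widetilde\beta$ in its own eigenbasis. In particular, $\Lambda(\theta,\theta)=4\max_{\theta_i\ne0}b_i^2$. The sublevel sets of this function give the spectral subspaces of $\beta^2$, so $\widetilde\beta^2=\beta^2$.

Now let $\theta,\eta$ be eigenvectors of $\beta^2$ with eigenvalues $x^2,y^2$, where $x,y>0$. By the bounds above, $\Lambda(\theta,\eta)<(x+y)^2$ if and only if $\theta$ and $\eta$ are eigenvectors of $\beta$ with eigenvalues of opposite signs. This relation is therefore the same for $\beta$ and $\widetilde\beta$. If no pair is related, both matrices are definite. Otherwise, fix a related pair. The vectors related to its two members span the positive and the negative spectral subspaces, in some order. In both cases $\widetilde\beta=\pm\beta$.
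\end{proof}

\begin{lemma}\label{lem-prop}
Let $\det\beta\ne0$, let $P_{A,\beta}$ and $P_{\tA,\beta}$ have the same moments, and put $\Delta=\tA-A$. Suppose that each $\Delta_{ij}$ with $b_ib_j>0$ does not change sign near $0$. Then $\Delta_{ij}=0$ almost everywhere whenever $b_i+b_j\ne0$.
\end{lemma}

\begin{proof}
Let $\sigma=2b_i$ and $a(s)=A_{ii}(s)e^{-b_i^2(1-s)}$, so that $V_{ii}=F(a)$ and $\E R_i^{2k}=(2k-1)!!\,m_k(a)$. Define $\widetilde a$ likewise and put $a_v=a+v(\widetilde a-a)$. Then
\[
0=m_{k+1}(\widetilde a)-m_{k+1}(a)=(k+1)\int_0^1\{\widetilde a(s)-a(s)\}\int_0^1\E[F(a_v)^ke^{\sigma X_s}]\,dv\,ds .
\]
Lemma \ref{lem-uni} with $c=\sigma$ gives $\Delta_{ii}=0$ for every $i$.

Next, $\E[R_i^{2k+1}R_j]=(2k+1)!!\,\E[V_{ii}^kV_{ij}]$. Since $V_{ii}$ is now the same in both models,
\[
\int_0^1\Delta_{ij}(s)e^{b_ib_j(1-s)}H_k(s)\,ds=0,\qquad c=b_i+b_j .
\]
If $b_ib_j>0$, then $\sigma c>0$ and Lemma \ref{lem-uni} applies by hypothesis. If $b_ib_j<0$ and $c\ne0$, label the indices so that $|b_i|<|b_j|$. Then $\sigma c<0$, and Lemma \ref{lem-uni} applies again.
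\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

To use Lemma \ref{lem-prop}, we must identify the curve near the close. We need two lemmas on signed integrands. Fix $0<\ell<1$.

\begin{lemma}\label{lem-first}
Let $q$ be measurable and locally bounded on $[0,1]\times\RR$ and continuous on $[0,\ell]\times\RR$. Suppose that $|q(s,w)|\le Ke^{bw}$ for $w\le0$, where $b>0$. Let $t$ be the infimum of the $s\in[0,\ell]$ with $\sup_wq(s,w)>0$, and let $t=\ell$ if there is no such $s$. Put $Q_L=\int_0^1q(s,X_s-L)\,ds$. Then
\[
\limsup_{L\to\infty}L^{-2}\log\Pr(Q_L>1/L)\le-\frac1{2(1-t)} .
\]
If $t<\ell$, the limit exists and equality holds. In particular, the laws of the variables $Q_L$ determine $t$.
\end{lemma}

\begin{proof}
We have $q\le0$ for $s<t$. For large $L$, the event $Q_L>1/L$ therefore implies $\max_{s\ge t}X_s\ge L-b^{-1}\log(KL)$. The reflection principle gives the upper bound.

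Let $t<u<\ell$ and $Y=\int_0^uq(s,X_s)\,ds$. For some $w_0$, $q(\cdot,w_0)$ is positive on a subinterval of $(0,u)$. Take a continuous path that never exceeds $w_0$, equals $w_0$ on this subinterval, and is very negative outside a slightly longer one. Along this path the integral is positive. The process $X$ has full support in $C[0,u]$, so $\Pr(Y>0,X_u\le x)>0$ for some $x$.

Put $g(s)=\min\{1,(1-s)/(1-u)\}$. By \eqref{CM} with $\xi=LX_u/(1-u)$,
\[
\Pr(Q_L>1/L)=e^{-L^2/\{2(1-u)\}}\,\E\big[e^{-LX_u/(1-u)}\mathbf 1_{\{Y+Y_L>1/L\}}\big],
\]
where $Y_L=\int_u^1q(s,X_s-L\{1-g(s)\})\,ds$. By dominated convergence, $Y_L\to0$ almost surely. The expectation is thus at least $e^{-KL}$ for large $L$. Let $u\downarrow t$.
\end{proof}

\begin{lemma}\label{lem-scale}
Let $\sigma>0$ and $0<t<\ell$. Let $f$ and $\widetilde f$ be bounded. Suppose that $f$ is continuous on $[0,\ell]$, negative on $[0,t)$ and positive on $(t,\ell]$. Suppose also that $\widetilde f=\rho f$ on $[0,\ell]$, with $\rho$ positive and Lipschitz. Then $\|F(\widetilde f)_+\|_k/\|F(f)_+\|_k\to\rho(t)$.
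\end{lemma}

\begin{proof}
Lemma \ref{lem-first}, with $q=f(s)e^{\sigma w}$ and $L=k\sigma(1-t)$, gives
\begin{equation}\label{lowmom}
\E F(f)_+^k\ge\exp\{k^2\sigma^2(1-t)/2+o(k^2)\}.
\end{equation}
The same holds for $\widetilde f$. The integrals over $(\ell,1]$ have $L^k$ norm at most $Ke^{k\sigma^2(1-\ell)/2}$, which is negligible. We may therefore assume that $f=\widetilde f=0$ on $(\ell,1]$.

Take a Lipschitz function $g$ with $g(1)=0$ and $e^{\sigma g}=\rho$ on $[0,\ell]$. Put $\xi=-\int_0^1g'dW$ and $v=\mathrm{Var}(\xi)$, so that $\mathrm{Cov}(X_s,\xi)=g(s)$. Let $\E_k$ denote expectation under the probability with density proportional to $F(f)_+^k$. By \eqref{CM} and Jensen's inequality, for fixed $\eta>0$ and $k\ge1/\eta$,
\[
\frac{\E F(\widetilde f)_+^k}{\E F(f)_+^k}=\E_ke^{\xi-v/2}\le\big(\E_ke^{\eta k\xi}\big)^{1/(\eta k)} .
\]
Since $F(f)_+\le K\int_t^1e^{\sigma X_s}ds$,
\[
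\E[F(f)_+^ke^{\eta k\xi}]\le K^k\sup_{s\ge t}\exp\big[k^2\{\sigma^2(1-s)/2+\eta\sigma g(s)+\eta^2v/2\}\big].
\]
For small $\eta$, the supremum is attained at $s=t$, because $g$ is Lipschitz. Dividing by \eqref{lowmom}, we find that the upper limit of the ratio of norms is at most $\rho(t)e^{\eta v/2}$. Let $\eta\to0$, and then exchange $f$ and $\widetilde f$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm-main}.}
Condition \eqref{lyap} says that $A_{ij}=\tA_{ij}$ whenever $b_i+b_j\ne0$. If $b_i+b_j=0$, then $V_{ij}$ is deterministic and equals $\E[R_iR_j]$. The stated conditions therefore give the same matrix $V$ in both models, which proves sufficiency.

Conversely, suppose that the laws agree. By Lemma \ref{lem-beta}, we may take $\widetilde\beta=\beta$. By Lemma \ref{lem-prop}, it suffices to show that $A_{ij}=\tA_{ij}$ near $s=0$ whenever $b_ib_j>0$. Changing the sign of $\beta$ if necessary, we need only treat positive $b_i$ and $b_j$.

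\emph{Step 1: extrapolation.} For $z=(z_0,Z)\in\RR\times\Sy$, put $A(s;z)=z_0\Omega(s)+\Phi_s(Z)$, and define $V(z)$ by \eqref{V}. Fix $\theta\in\RR^r$. By linearity, $\theta^\top V(z)\theta=\langle z,\Xi\rangle$ for a random vector $\Xi$. If $z=y(1,C)$ with $y\geq0$ and $C\in\cC$, then $\langle z,\Xi\rangle\ge0$, and $\E e^{-\langle z,\Xi\rangle}$ is the characteristic function of $P_{A(\cdot,C),\beta}$ at $\sqrt{2y}\,\theta$. These $z$ form a convex cone that contains a basis. By uniqueness of multivariate Laplace transforms, $\Xi$ has the same law in both models. Hence
\begin{equation}\label{allz}
\theta^\top V(z)\theta\ \overset{d}{=}\ \theta^\top\widetilde V(z)\theta\qquad\text{for all }\theta\in\RR^r,\ z\in\RR\times\Sy .
\end{equation}

\emph{Step 2: crossing times.} Choose $\varsigma=\pm1$ with $\varsigma\dot\Omega(0)\succ0$. We have $\Omega(0)=0$, and $\Phi_0$ is the identity. For small $t$ we can thus define
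\[
z(t,M)=\big(\varsigma,\ \Phi_t^{-1}\{M-\varsigma\Omega(t)\}\big),\qquad M\in\Sy,
\]
so that $A(t;z(t,M))=M$. By regularity, there are $\ell,\eps>0$ such that $\partial_sA(s;z(t,M))\succ0$ for $s,t\le\ell$ and $|M|<\eps$. Fix $C_0\in\cC$. Shrink $\ell$ so that both interpolations are Lipschitz on $[0,\ell]$ and positive definite there when $C=C_0$. Put
\[
T_t(M)=\tA(t;z(t,M)),
\]
an affine function of $M$. The points $z(t,M)$, $M\in\Sy$, span $\RR\times\Sy$. It is therefore enough to prove that $T_t(M)_{ij}=M_{ij}$ for all $M$ and $0<t<\ell$.

Let $\theta$ be either a unit eigenvector of $\beta$ with positive eigenvalue, or $e_i+e_j$ with $0<b_i<b_j$. In the first case, put $\lambda(M)=\theta^\top M\theta$. In the second, let $\lambda(M)$ be the maximum of $v^\top Mv$ over unit vectors $v=xe_i+ye_j$ with $x,y\ge0$. Apply Lemma \ref{lem-first} to
\[
q(s,w)=v(s,w)^\top A(s;z)\,v(s,w),\qquad v(s,w)=e^{\beta w-\beta^2(1-s)/2}\theta .
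\]
Then $Q_L=(e^{-\beta L}\theta)^\top V(z)(e^{-\beta L}\theta)$, which has the same law in both models by \eqref{allz}. Moreover, $\sup_wq(s,w)>0$ if and only if $\lambda(A(s;z))>0$. In the second case, this is because the direction of $v(s,w)$ sweeps out the open quadrant. Consequently, $\lambda(A(\cdot\,;z))$ and $\lambda(\tA(\cdot\,;z))$ first become positive at the same time in $[0,\ell]$. If $z=z(t,M)$ with $|M|<\eps$ and $\lambda(M)=0$, this time is $t$, by strict monotonicity. Continuity of $\tA$ then gives
\begin{equation}\label{cross}
0<t<\ell,\quad|M|<\eps,\quad\lambda(M)=0\qquad\Longrightarrow\qquad\lambda(T_t(M))=0 .
\end{equation}

\emph{Step 3: equal eigenvalues.} Let $\theta$ be a unit eigenvector with eigenvalue $b>0$. By \eqref{cross}, the affine function $\theta^\top T_t(M)\theta$ vanishes on the hyperplane $\theta^\top M\theta=0$. It therefore equals $\rho(t)\theta^\top M\theta$ for a number $\rho(t)$. Thus
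\[
\theta^\top\tA(t;z)\theta=\rho(t)\,\theta^\top A(t;z)\theta\qquad\text{for all }z .
\]
Taking $z=(1,C_0)$ shows that $\rho$ extends to a positive Lipschitz function on $[0,\ell]$. Apply Lemma \ref{lem-scale} with $\sigma=2b$, with $f(s)=e^{-b^2(1-s)}\theta^\top A(s;z(t,0))\theta$, and with $\widetilde f$ defined likewise from $\tA$. By \eqref{allz}, the ratio of norms is one, so $\rho(t)=1$. By polarization, $T_t(M)_{ij}=M_{ij}$ whenever $b_i=b_j>0$. This includes the case $i=j$.

\emph{Step 4: distinct eigenvalues.} Let $0<b_i<b_j$ and $\theta=e_i+e_j$. If $M_{ii},M_{jj}<0$, then $\lambda(M)=0$ if and only if $M_{ij}=(M_{ii}M_{jj})^{1/2}$. By Step 3, $T_t$ preserves both diagonal entries. By \eqref{cross}, the affine function $T_t(M)_{ij}-M_{ij}$ therefore vanishes on
\[
\{M:\ |M|<\eps,\ M_{ii}<0,\ M_{jj}<0,\ M_{ij}=(M_{ii}M_{jj})^{1/2}\}.
\]
This set lies in no affine hyperplane, so the function vanishes identically. \qed

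\subsection{Proofs of Theorems \ref{thm-lap} and \ref{thm-one}}

\noindent\textbf{Proof of Theorem \ref{thm-lap}.}
By Wick's formula,
\[
\E[R_i^{2k}R_jR_l]=(2k-1)!!\ \E\big[V_{ii}^kV_{jl}+2kV_{ii}^{k-1}V_{ij}V_{il}\big].
\]
Let $\sigma=2b_i$ and $c=b_j+b_l$, so that $\sigma c=-\mu$. Then
\[
\frac{\E[V_{ii}^kV_{jl}]}{\E V_{ii}^k}=\int_0^1A_{jl}(s)e^{b_jb_l(1-s)}H_k(s)\,ds .
\]
Use Lemma \ref{lem-ker}(c) on $[\ell,1]$ and monotonicity on $[0,\ell]$, with $\ell$ arbitrarily small. This gives
\[
\sup_{s\in[0,1]}|H_k(s)-e^{-k\mu(1-s)}|\le e^{-k\min(\mu,\sigma^2)+o(k)} .
\]
Since $|c|\le2|b_j|$, we have $\min(\mu,\sigma^2)\ge\mu\vartheta$. If $i=l$, the two terms of Wick's formula are proportional, and \eqref{lap} follows.

If $i\ne l$, both $b_j$ and $b_l$ have the sign opposite to $b_i$. We have $V_{ij}^2\le K\int_0^1e^{2(b_i+b_j)X_s}ds$. By Lemma \ref{lem-ker}(a) and (b),
\[
\frac{\E[V_{ii}^{k-1}V_{ij}^2]}{\E V_{ii}^k}\le e^{4k\{(b_i^2-|b_ib_j|)_+-b_i^2\}+o(k)}\le e^{-4k\vartheta|b_ib_j|+o(k)} .
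\]
The same bound holds with $l$ in place of $j$, because $|b_l|\le|b_j|$. By the Cauchy--Schwarz inequality, the second term of Wick's formula contributes at most $e^{-k\mu\vartheta+o(k)}$ to $\cM_k$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-one}.}
By Lemma \ref{lem-beta}, we may take $\widetilde\beta=\beta$. Under (b), the result is Lemma \ref{lem-prop}.

Under (a), put $t=1-\min_i|b_i|/(2\max_i|b_i|)$. Theorem \ref{thm-lap} and Lemma \ref{lem-mik} give $A=\tA$ almost everywhere on $[t,1]$. By It\^o's formula, the moments of $R(s)$ up to any given degree solve a finite linear system of differential equations, with coefficients determined by $A(s)$ and $\beta$. Solving it backward shows that the moments of $R(t)$ agree in the two models. The process $s\mapsto R(ts)$ satisfies \eqref{model} with profile $tA(ts)$ and feedback matrix $t^{1/2}\beta$, whose eigenvalue ratios are unchanged. Hence $A=\tA$ on $[t^2,t]$ and, by induction, almost everywhere on $(0,1]$. \qed

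\subsection{Proof of Theorem \ref{thm-est}}

We first prove a quantitative version of Lemma \ref{lem-mik}.

\begin{lemma}\label{lem-stab}
Let $0<x_0\le x_1<1$ and $\|G\|_{C^\alpha[x_0,1]}\le K$. If $|\int_{x_0}^1G(x)x^kdx|\le Kx_1^k$ for $0\le k\le N$, then $|G|=O(N^{-\alpha})$ on each compact subset of $(x_1,1)$, uniformly over such $G$.
\end{lemma}

\begin{proof}
Take $x_1<x_2<x_3$ such that the compact set lies in $(x_3,1)$. Let $S(x)=1-(1-x^p)^{\lceil10x_3^{-p}\rceil}$. Then $0\le S\le1$ on $[0,1]$ and $1-S\le e^{-10}$ on $[x_3,1]$. For a large fixed integer $p$, we also have $|S|\le e^{-10}$ on the complex disc $|x|\le x_2$. The polynomial
\[
\chi_m=\sum_{j=m+1}^{2m}\binom{2m}{j}S^j(1-S)^{2m-j}
\]
therefore satisfies $0\le\chi_m\le1$ on $[0,1]$, $1-\chi_m\le e^{-m}$ on $[x_3,1]$, and $|\chi_m|\le e^{-m}$ on the disc.

Let $\varphi$ have a smooth Fourier transform that is supported in $[-1/2,1/2]$ and equals one near zero. Then $\varphi$ is entire, and $|\varphi(x)|\le Ke^{|\mathrm{Im}\,x|/2}$. On the real line it decays rapidly, has integral one, and has vanishing higher moments. For $y$ in the compact set, put
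\[
\Pi(x)=m\varphi(m(x-y))\chi_m(x)=\sum_{k\ge0}\pi_kx^k .
\]
A Taylor expansion of $G$ at $y$ gives $\int_{x_0}^1G\Pi\,dx=G(y)+O(m^{-\alpha})$. Cauchy's estimates on $|x|=x_2$ and $|x|=2$ give $|\pi_k|\le\min\{Kme^{-m/2}x_2^{-k},e^{Km}2^{-k}\}$. Hence
\[
\Big|\int_{x_0}^1G\Pi\,dx\Big|\le Kme^{-m/2}\sum_{k\le N}(x_1/x_2)^k+Ke^{Km}2^{-N}.
\]
Take $m=\lfloor\eps N\rfloor$ with a small fixed $\eps>0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm-est}.}
The norm $\|\cdot\|_*$ is that of the Hilbert space dual to the Sobolev space $H^{r+1}(\RR^r)$. The map $x\mapsto\delta_x$ is bounded and Lipschitz in this norm. Using \eqref{sol} with common Brownian motions, we obtain
\begin{equation}\label{lip}
\|P_{A,\beta}-P_{A',\beta'}\|_*\le K\big(\sup_s|A(s)-A'(s)|+|\beta-\beta'|\big)
\end{equation}
for uniformly bounded, uniformly positive definite profiles and bounded feedback matrices. Members of $\cA$ are uniformly Lipschitz in $C$, being affine and bounded on $\cC$.

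The sums
\[
U_Q=\sum_{d=1}^n\mathbf 1_{\{\widehat C^{(d)}\in Q\}}\big(\delta_{R^{(d)}}-P_{A(\cdot,C^{(d)}),\beta}\big)
\]
have bounded martingale increments, so $\sum_Q\E\|U_Q\|_*^2\le Kn$. By Assumption \ref{ass}(c) and \eqref{lip},
\begin{equation}\label{Dn}
D_n(A)=O_p(h_n+n^{-1/4}).
\end{equation}
Since $D_n(\widehat A)\le D_n(A)$, another use of \eqref{lip} gives
\begin{equation}\label{weak}
\sup_{C\in\cC}\big\|P_{\widehat A(\cdot,C),\beta}-P_{A(\cdot,C),\beta}\big\|_*=O_p(h_n+n^{-1/4}).
\end{equation}
As a function of $\widehat A$, the left side is continuous on the compact set $\cA$. It vanishes only at $A$, by Theorem \ref{thm-main} or Theorem \ref{thm-one}(a). This proves consistency.

For the rate, suppose that the left side of \eqref{weak} is at most a small number $\eps$, and fix $C\in\cC$. All constants below are uniform in $C$. Multiply a monomial of degree $2k$ or $2k+2$ by a smooth cutoff at radius $\varrho\ge2$. The product has $H^{r+1}$ norm at most $\varrho^{Kk}$. Also, $\E|R|^{4k+4}\le e^{Kk^2}$ under both laws. The two expectations of the monomial thus differ by at most $\varrho^{Kk}\eps+e^{Kk^2}\varrho^{-2k}$. Take $\varrho=e^{K'k}$ with $K'$ large. The difference is then at most $2e^{-k^2}$ for $1\le k\le N+1$, where $N$ is of order $\{\log(1/\eps)\}^{1/2}$.

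We have $\E R_i^{2k}\ge K^{-k}$, and $|\cM_k|\le K$ by Theorem \ref{thm-lap}. The two values of $\cM_k$ therefore differ by at most $K^ke^{-k^2}$. Choose $\vartheta'<\vartheta$ with $J\subset(1-\vartheta',1)$, and put $g(u)=e^{b_jb_lu}(\widehat A_{jl}-A_{jl})(1-u,C)$. By Theorem \ref{thm-lap},
\[
\Big|\int_0^1g(u)e^{-k\mu u}du\Big|\le Ke^{-k\mu\vartheta'},\qquad1\le k\le N+1 .
\]
Substitute $x=e^{-\mu u}$ and apply Lemma \ref{lem-stab} with $x_0=e^{-\mu}$ and $x_1=e^{-\mu\vartheta'}$. The error on $J$ is $O(\{\log(1/\eps)\}^{-\alpha/2})$. By \eqref{weak}, we may take $\eps$ to be a negative power of $n$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm-low}}

Take $E^0\in\Sy$ with $E^0_{jl}=1$, and let $p=\lceil\alpha\rceil+1$. For $N\ge1$ and $\phi\in\RR$, define
\[
A_\phi(s,C)=A^0(s,C)+\delta\{s(1-s)\}^p\sin\Big(N\log\frac s{1-s}-\phi\Big)E^0,\qquad\delta=c_0N^{-\alpha}.
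\]
For $k\le\lceil\alpha\rceil$, the $k$th derivative of the perturbation is $O(\delta N^k)$. The perturbation and its first derivative vanish at both end points. For small $c_0$, each $A_\phi$ is therefore a regular member of $\cA$ with the required end point. For large $N$, the $(j,l)$ entries of $A_0$ and $A_\pi$ differ by at least $N^{-\alpha}/K$ somewhere in $J$. We show that, for some $\eta>0$,
\begin{equation}\label{tv}
\sup_{C\in\cC}\mathrm{TV}\big(P_{A_0(\cdot,C),\beta},P_{A_\pi(\cdot,C),\beta}\big)\le Ke^{-\eta N/(r+1)},
\end{equation}
where TV is the total variation distance. The idea is that a change of phase is a change of time, and that time can be made complex. Fix $C\in\cC$. All constants are uniform in $C$ and $N$.

\emph{Step 1: two families of operators on $L^2(\RR^r)$.} For a complex symmetric matrix $M$ with $\mathrm{Re}\,M\succeq0$, let $\mathcal G(M)$ be the Fourier multiplier $e^{-\theta^\top M\theta/2}$. It is a contraction. For real $M$, it acts on densities by adding an independent $N(0,M)$ vector.

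The maps $f\mapsto e^{-w\,\mathrm{tr}\beta/2}f(e^{-\beta w}\,\cdot)$, $w\in\RR$, form a unitary group $e^{\mathrm iw\mathsf D}$ with $\mathsf D$ self-adjoint. Put $\mathcal T(t)=\exp\{t(\mathrm i\mathsf D-\mathrm{tr}\beta/2)^2/2\}$. For $t>0$, this operator sends the density of $Y$ to that of $e^{\beta W_t}Y$, with $W$ independent of $Y$. By the spectral theorem, $\mathcal T(t)$ is holomorphic for $|\arg t|<\pi/4$ and has norm at most $e^{K|t|}$ there.

\emph{Step 2: complex time.} Let $\psi(v)=e^v/(1+e^v)$ and take a real grid $v_0<\dots<v_m$. For $|\mathrm{Im}\,\zeta|<\eta$, put $s_k=\psi(v_k+\zeta)$, $t_k(\zeta)=s_k-s_{k-1}$, and
\[
B_k(\zeta)=e^{-\beta^2(1-s_k)/2}\big[A^0(s_k,C)+\delta\{s_k(1-s_k)\}^p\sin(Nv_k)E^0\big]e^{-\beta^2(1-s_k)/2}.
\]
These are holomorphic in $\zeta$, since $A^0$ is a polynomial. The argument of the sine stays real. On the strip $|\mathrm{Im}\,v|\le1$, both $\psi$ and $\psi''/\psi'=1-2\psi$ are bounded. Hence
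\[
t_k(\zeta)=t_k(\mathrm{Re}\,\zeta)\{1+O(\eta)\},\qquad B_k(\zeta)=B_k(\mathrm{Re}\,\zeta)+O(\eta),
\]
where $I/K\preceq B_k(\mathrm{Re}\,\zeta)\preceq KI$. For a small fixed $\eta$, we thus have $|\arg t_k|<\pi/4$, $\mathrm{Re}(t_kB_k)\succeq0$ and $\sum_k|t_k|\le2$. Let $g_\eps$ be the $N(0,\eps^2I)$ density, where $0<\eps<1$. Then
\[
f_\zeta=\mathcal T(t_m)\mathcal G(t_mB_m)\cdots\mathcal T(t_1)\mathcal G(t_1B_1)\,g_\eps
\]
is holomorphic in $\zeta$, and $\|f_\zeta\|_{L^2}\le K\eps^{-r/2}$ for every grid.

\emph{Step 3: periodicity.} For real $\zeta$, $f_\zeta$ is the density of a centered Gaussian mixture. Let $V_\phi$ be the matrix \eqref{V} for $A_\phi(\cdot,C)$. As the grid becomes fine and exhausts $\RR$, the mixing covariance, which is a Riemann sum, converges almost surely to $V_\phi+\eps^2e^{2\beta X_0}$ with $\phi=N\zeta$. Let $p_\phi$ be the density of this limiting mixture.

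Let $h$ be continuous with compact support. By Vitali's theorem, $\zeta\mapsto\int h\,p_{N\zeta}$ extends holomorphically to the strip $|\mathrm{Im}\,\zeta|<\eta$, with bound $K\eps^{-r/2}\|h\|_{L^2}$. This function has period $2\pi/N$. Its $k$th Fourier coefficient is therefore at most $e^{-|k|N\eta}$ times that bound. It follows that
\[
\|p_0-p_\pi\|_{L^2}\le K\eps^{-r/2}e^{-\eta N}.
\]

\emph{Step 4: total variation.} Use the Cauchy--Schwarz inequality on the ball of radius $1/\eps$ and Chebyshev's inequality outside it. This gives $\|p_0-p_\pi\|_{L^1}\le K(\eps^{-r}e^{-\eta N}+\eps^2)$. Also, $\mathrm{TV}(N(0,V),N(y,V))\le|V^{-1/2}y|$, and $V_\phi\succeq K^{-1}\exp(-K\max_s|X_s|)I$. So the law with density $p_\phi$ is within $\eps\,\E|V_\phi^{-1/2}e^{\beta X_0}|\le K\eps$ of $P_{A_\phi(\cdot,C),\beta}$. Taking $\eps=e^{-\eta N/(r+1)}$ proves \eqref{tv}.

Finally, let $N=2(r+1)\eta^{-1}\log n$ and couple the two samples night by night. By \eqref{tv}, their laws under $A_0$ and $A_\pi$ are at total variation distance $O(1/n)$. No estimator can be within less than half the separation of both curves at once. Its two error probabilities therefore sum to at least $1-O(1/n)$, which proves the theorem. \qed

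\end{document}
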